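\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\bX}{\mathbf X}
\newcommand{\fW}{\mathfrak W}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Rconf}{\mathfrak R_{\mathrm{conf}}}
\newcommand{\Rcomm}{\mathfrak R_{\mathrm{comm}}}
\newcommand{\ps}{p_{\mathrm s}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\sP}{\mathsf P}
\newcommand{\sL}{\mathsf L}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Classical-Quantum Multiple Access Channel with a Nested Network of Conferencing Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
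\maketitle

\begin{abstract}
We study a memoryless multiple access channel with $K$ finite classical inputs and one finite-dimensional quantum output, under the average error criterion. Before encoding, the senders confer over noiseless classical links of limited rate, each of which is heard by a group of senders. Call the network \emph{nested} if a sender who belongs to two groups, neither containing the other, speaks only within their intersection. For every nested network we give a single-letter formula for the capacity region, also for compound channels, and we construct codes with exponentially small error. For a known channel we prove an exponential strong converse. The same results hold for every pattern of common messages. We further show that on a nested network, at any blocklength, every conference can be replaced by the forwarding of message bits, at the price of $\varepsilon$ in the error and $O(\log(1/\varepsilon))$ message bits. Nestedness is necessary: for every other network there are link capacities and a classical channel for which the formula fails and forwarding is suboptimal. The coding theorems of Boche and N\"otzel correspond to two senders and a known channel.
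\end{abstract}

\section{Introduction}
The capacity region of the classical multiple access channel (MAC) was found by Ahlswede \cite{ahlswede} and Liao \cite{liao}. Slepian and Wolf \cite{slepian-wolf} added a common message, and Han \cite{han} allowed any number of senders and any pattern of common messages.

Willems \cite{willems} let two senders talk to each other, at limited rates, before they encode. He proved that they can do no better than to disclose parts of their messages and treat these parts as a common message. Boche and N\"otzel \cite{boche-noetzel} carried this result over to the classical-quantum MAC (cq-MAC), whose capacity region without cooperation is due to Winter \cite{winter}. Their theorem concerns two senders and a known channel, has a weak converse, and gives an error that decays polynomially. They name compound channels and exponential decay as next steps.

Several neighbouring results are available. The classical compound MAC with two conferencing senders was solved in \cite{wiese}. For two senders who do not cooperate, Hayashi and Cai \cite{hayashi-cai} solved the compound cq-MAC with exponentially small error, and Ahlswede and Cai \cite{ahlswede-cai} proved a strong converse for a known cq-MAC. Han's region was recast in terms of superposition coding in \cite{gunduz-simeone,romero-varanasi}, and ZivariFard and Wang \cite{zivarifard-wang} treat general message sets for a known quantum channel in their study of covert communication. Two conferencing senders who share entanglement are considered in \cite{pereg}.

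Much less is known about conferences of three or more senders, even for classical channels. A Gaussian model with three senders was studied in \cite{simeone}. The closest earlier work is that of Noorzad, Effros and Langberg \cite{noorzad}. For $K$ senders with pairwise links they give an outer bound that is tight for $K=2$. They also determine the capacity region when a central node can pass everything it receives on to all senders. In our terms, that is the classical region for links that everybody hears. Finally, they show that a third sender can help by \emph{coordinating} the other two, which has no counterpart in Willems' model.

\medskip
In this paper we determine how far the theorem of Willems, Boche and N\"otzel extends. We allow any number of senders and any set of links, each with one speaker and an arbitrary audience. The answer depends on one combinatorial property of the network (Definition \ref{def:network}):
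\begin{center}
\emph{Forwarding message bits is optimal for all channels and all link capacities\\ if and only if the conferencing network is nested.}
\end{center}
For nested networks we obtain the capacity region of the compound cq-MAC, with exponentially small error, and an exponential strong converse when the channel is known. The optimality of forwarding holds at finite blocklength, up to a few bits, and needs no memorylessness. To our knowledge, the capacity region for general nested networks, the finite blocklength statement and the characterization are new for classical channels too.

Nested networks include all hierarchies of clusters, of any depth, and they allow silent senders to listen to several overlapping groups. The condition is restrictive if every link has a single listener: it then leaves only disjoint pairs and stars directed towards a silent centre. We do not determine the capacity region of networks that are not nested.

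Some of our tools are borrowed. The conditional independence of two messages given the conference is from \cite{willems}. Superposition along a partial order is from \cite{gunduz-simeone,romero-varanasi}, and the corresponding distributions are known in statistics as lattice models \cite{andersson-perlman}. Our direct part combines concatenation \cite{forney}, a Schatten norm estimate of the kind used for soft covering in \cite{cheng-gao}, and the gentle combination of separate decoders as in \cite{winter,hayashi-cai}. Our strong converse combines the single-user methods of Augustin \cite{augustin} and Nagaoka \cite{nagaoka} with the counting of boxes in dense hypergraphs \cite{erdos}, which takes the place of wringing \cite{dueck,kosut}. The counterexamples use the correlation mechanisms known from the diamond network \cite{traskov-kramer} and from the cooperation facilitator \cite{noorzad-ho,noorzad}.

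\medskip
Section \ref{sec:notation} fixes the notation, Section \ref{sec:definitions} defines networks and codes, and Section \ref{sec:results} states the results. The proofs fill Section \ref{sec:proofs}. After some preparation we prove the converse for conferencing encoders, construct codes for common messages and turn them into codes for conferencing encoders. We then reduce arbitrary conferences to forwarding, derive the strong converses, and finish with networks that are not nested.

\section{Notation}\label{sec:notation}
Alphabets are finite, Hilbert spaces have finite dimension, and $\log$ has base two. We write $[K]=\{1,\dots,K\}$ and $t^+=\max\{t,0\}$. For a real vector $v$ and a set $A$ of indices, $v(A):=\sum_{a\in A}v_a$.

Throughout, $K\geq2$ and $\bX=\bX_1\times\dots\times\bX_K$. A \emph{cq-MAC} $W$ assigns to each $x\in\bX$ a state $W(x)$ on $\mathbb C^d$. The output system is called $Q$. For $x^n=(x^{(1)},\dots,x^{(n)})\in\bX^n$ we put $W^{\otimes n}(x^n)=\bigotimes_jW(x^{(j)})$. A \emph{compound cq-MAC} is any nonempty set $\fW$ of such channels, with $\bX$ and $d$ fixed. Nobody knows which member is in use.

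The von Neumann entropy is $S$ and the relative entropy is $D$. For random variables $U$ and $X$, with $X$ taking values in $\bX$, the conditional Holevo information is
\begin{align}\label{eq:chi}
\chi_W(X;Q|U):=\E S\big(\E[W(X)|U]\big)-\E S(W(X))=\E D\big(W(X)\,\big\|\,\E[W(X)|U]\big).
\end{align}
Since $S$ is concave,
\begin{align}\label{eq:mono}
\chi_W(X;Q|U)\leq\chi_W(X;Q|U')\qquad\text{if $U'$ is a function of $U$.}
\end{align}

A \emph{family of groups} is a set $\cG$ of nonempty subsets of $[K]$ that contains $[K]$ and all singletons. We put $L:=|\cG|$. Two groups are \emph{comparable} if one contains the other. A subfamily $\cS\subseteq\cG$ is \emph{lower} if $G\in\cS$, $H\in\cG$ and $H\subseteq G$ imply $H\in\cS$. For lower $\cS$ we write
\[
\cS^c:=\cG\setminus\cS,\qquad B(\cS):=\bigcup_{G\in\cS}G=\{i:\{i\}\in\cS\}.
\]
For a tuple $u=(u_G)_{G\in\cG}$, the symbols $u_\cS$, $u_{\geq G}$ and $u_{>G}$ denote its restrictions to $\cS$, to the groups containing $G$, and to the groups strictly containing $G$.

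\section{Definitions}\label{sec:definitions}
\begin{definition}[Conferencing networks]\label{def:network}
A network is a finite set $\cE$ of links. Each link $e$ has a speaker $i_e\in[K]$ and a group $G_e\subseteq[K]$ with $i_e\in G_e$ and $|G_e|\geq2$. The members of $G_e$ hear what is sent over $e$. The family $\cG$ of the network consists of the sets $G_e$, the singletons and $[K]$. For lower $\cS$ we put
\[
\partial\cS:=\{e\in\cE:\ i_e\in B(\cS),\ G_e\notin\cS\}.
\]
The network is \emph{nested} if $G_e\subseteq G\cap H$ holds for every link $e$ and every two incomparable groups $G,H\in\cG$ that both contain $i_e$.
\end{definition}

\begin{definition}[Codes for conferencing encoders]
A code $\mathfrak C$ of blocklength $n$ with budgets $(\beta_e)_{e\in\cE}$ consists of:
\begin{enumerate}
\item Message sets $[M_1],\dots,[M_K]$. The messages are independent and uniform.
\item A conference, which is a finite sequence of steps. Each step has a link and an alphabet, both fixed in advance. In that step the speaker of the link sends a symbol that is a function of his message and of what he has heard so far. The product of the sizes of the alphabets used on $e$ is at most $2^{\beta_e}$.
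\item For each sender $i$, an encoder that maps his message and all he has heard to a word in $\bX_i^n$.
\item A POVM $(\Lambda_\mu)$ indexed by the message tuples $\mu$.
\end{enumerate}
If $x^n(\mu)$ is the resulting input, the success probability is
\[
\ps(\mathfrak C,W):=\frac1{M_1\cdots M_K}\sum_\mu\tr\big[\Lambda_\mu W^{\otimes n}(x^n(\mu))\big].
\]
The code has \emph{link capacities} $c=(c_e)_{e\in\cE}\geq0$ if its budgets are $nc_e$. It is a \emph{forwarding code} if the messages are bit strings and every step transmits one message bit, at a position fixed in advance, that the speaker owns or has heard before. Steps that do not depend on each other may be carried out in the same \emph{round}.
\end{definition}

\begin{definition}[Codes for common messages]
Let $\cG$ be any family of groups. A code of blocklength $n$ with lengths $(k_G)_{G\in\cG}$ has independent uniform messages $w_G\in\{0,1\}^{k_G}$. The codeword of sender $i$ is a function of $(w_G)_{G\ni i}$, and a POVM $(\Lambda_w)$ estimates the whole tuple $w$. The success probability is again the average over the messages.
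\end{definition}

\begin{definition}[Achievability and capacity regions]
A vector $R\geq0$ is achievable for $\fW$ with link capacities $c$ if there are codes $\mathfrak C_n$ of blocklength $n$ with these capacities such that $\liminf\frac1n\log M_i\geq R_i$ for all $i$ and $\inf_{W\in\fW}\ps(\mathfrak C_n,W)\to1$. For common messages, $r=(r_G)\geq0$ is achievable if the same holds with $\liminf\frac1nk_G\geq r_G$. In both models the capacity region is the closure of the set of achievable vectors.
\end{definition}

\begin{definition}[Layered distributions]
A tuple $U=(U_G)_{G\in\cG}$ of random variables with finite alphabets is \emph{layered} if its distribution is a product of stochastic kernels of the form
\begin{align}\label{eq:layered}
P(u)=\prod_{G\in\cG}P_G(u_G|u_{>G}).
\end{align}
We call $P$ an \emph{input distribution} if moreover $X_i:=U_{\{i\}}$ takes values in $\bX_i$ for each $i$. With $X=(X_1,\dots,X_K)$ we then put, for lower $\cS$,
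\[
F_{P,W}(\cS):=\chi_W(X;Q|U_{\cS^c}),\qquad F_{P,\fW}(\cS):=\inf_{W\in\fW}F_{P,W}(\cS).
\]
\end{definition}
These functions vanish at $\cS=\emptyset$, and by \eqref{eq:mono} they are nondecreasing in $\cS$.

\section{Main Results}\label{sec:results}
Let $\Rconf(\fW,c)$ be the closure of the set of all $R\geq0$ for which some input distribution $P$ satisfies
\begin{align}\label{eq:conf}
R(B(\cS))\leq F_{P,\fW}(\cS)+c(\partial\cS)\qquad\text{for all lower }\cS.
\end{align}
Let $\Rcomm(\fW)$ be the closure of the set of all $r\geq0$ for which some input distribution $P$ satisfies
\begin{align}\label{eq:comm}
r(\cS)\leq F_{P,\fW}(\cS)\qquad\text{for all lower }\cS.
\end{align}
We begin with the outer bound for conferencing encoders. It holds for conferences of any length.

\begin{theorem}[Converse for conferencing encoders]\label{thm:converse}
On a nested network, every vector that is achievable for $\fW$ with link capacities $c$ lies in $\Rconf(\fW,c)$.

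Moreover, for every family $\cG$ and $\varepsilon>0$ there is a number $h$, computable from $\varepsilon,L,|\bX|,d$, with the following property. For every input distribution $P$ there is an input distribution $P'$ whose variables $U_G$, $|G|\geq2$, take at most $h$ values, such that $F_{P',W}\geq F_{P,W}-\varepsilon$ for all $W$.
\end{theorem}

The inner bound starts from codes for common messages, where no condition on $\cG$ is needed.

\begin{theorem}[Direct part for common messages]\label{thm:direct-comm}
Let $\cG$ be any family of groups, let $r\geq0$ satisfy \eqref{eq:comm} for some $P$, and let $\eta\in(0,1)$. There is $a>0$ such that for all large $n$ and all integers $0\leq k_G\leq n(1-\eta)r_G$ there is a code with lengths $(k_G)$ whose success probability is at least $1-2^{-an}$ for every $W\in\fW$.
\end{theorem}

\begin{theorem}[Direct part for conferencing encoders]\label{thm:direct-conf}
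Let the network be nested, $R\in\Rconf(\fW,c)$ and $\delta>0$. There is $a>0$ such that for all large $n$ there is a forwarding code with link capacities $c$, at most $K-1$ rounds and $\log M_i\geq n(R_i-\delta)$ for all $i$, whose success probability is at least $1-2^{-an}$ for every $W\in\fW$. Hence the capacity region equals $\Rconf(\fW,c)$.
\end{theorem}

The next theorem compares individual codes. Its constants depend only on $L$. Since any block of channel uses can be viewed as one use of a larger channel, it covers channels with memory as well.

\begin{theorem}[Forwarding at finite blocklength]\label{thm:oneshot}
Let the network be nested, let $W$ be a cq-MAC, and let $\mathfrak C$ be a code with message numbers $M_i$ and integer budgets $\beta_e$. For every integer $\gamma\geq0$ there is a forwarding code $\mathfrak C'$ with the same blocklength and budgets and at most $K-1$ rounds such that
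\[
\log M_i'\geq\lfloor\log M_i\rfloor-L\gamma\quad(i\in[K]),\qquad\ps(\mathfrak C',W)\geq\ps(\mathfrak C,W)-2^{L-\gamma}.
\]
The conference of $\mathfrak C'$ depends only on the network and the numbers $M_i,\beta_e,\gamma$.
\end{theorem}

With its help, converses pass from common messages to conferencing encoders.

\begin{theorem}[Converse for common messages, and strong converses]\label{thm:strong}
\leavevmode
\begin{enumerate}
\item[(a)] For every family $\cG$ and every $\fW$, all achievable vectors of common message rates lie in $\Rcomm(\fW)$. Hence this set is the capacity region.
\item[(b)] Let $\cG$ be any family, $W$ a single channel, and $r\geq0$ outside $\Rcomm(\{W\})$. There is $a>0$ such that, for large $n$, every code with $k_G\geq nr_G$ for all $G$ has success probability at most $2^{-an}$.
\item[(c)] Let the network be nested, $W$ a single channel, and $R\geq0$ outside $\Rconf(\{W\},c)$. There is $a>0$ such that, for large $n$, every code with link capacities $c$ and $\log M_i\geq nR_i$ for all $i$ has success probability at most $2^{-an}$.
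\end{enumerate}
\end{theorem}

Parts (b) and (c) need a single channel, because under the average error criterion the strong converse can fail for compound channels even with one sender \cite{bbjn}. Our last result shows that the assumption on the network cannot be weakened.

\begin{theorem}[Nestedness is necessary]\label{thm:necessary}
For every network that is not nested there are link capacities $c\geq0$, a deterministic classical channel $W$ and a rate vector that is achievable with zero error, but lies neither in $\Rconf(\{W\},c)$ nor in the closure of the set of vectors achievable by forwarding codes.
\end{theorem}

\begin{remark}
For $K=2$ every network is nested, and \eqref{eq:layered} reads $P(u)P(x_1|u)P(x_2|u)$. With link capacities $c_1,c_2$ and a single channel, the four nonempty lower families give
\begin{align*}
R_1&\leq\chi(X_1;Q|X_2,U)+c_1,& R_1+R_2&\leq\chi(X_1,X_2;Q|U)+c_1+c_2,\\
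R_2&\leq\chi(X_2;Q|X_1,U)+c_2,& R_1+R_2&\leq\chi(X_1,X_2;Q).
\end{align*}
This is the region of \cite{boche-noetzel}. For an example with two levels, let three senders each have a link heard by everybody, and let senders $1$ and $2$ also confer in private. This network is nested, and its input distributions are $P(u)P(v|u)P(x_1|u,v)P(x_2|u,v)P(x_3|u)$.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Preparations}
\textbf{Nested networks.} Two consequences of the definition will be used repeatedly. For every link $e$ of a nested network:
\begin{enumerate}
\item[(N1)] Every group that contains $i_e$ is comparable with $G_e$.
\item[(N2)] The groups $H$ with $i_e\in H\subsetneq G_e$ form a chain.
\end{enumerate}
Indeed, a group $H\ni i_e$ incomparable with $G_e$ would satisfy $G_e\subseteq G_e\cap H$. Two incomparable groups as in (N2) would both contain $G_e$.

\medskip\noindent
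\textbf{The regions.} Both regions are preserved when coordinates are decreased towards zero. Also, if $R\geq0$ satisfies \eqref{eq:conf} with $\delta$ added to each right hand side, then the vector $(R-\delta)^+$ with entries $(R_i-\delta)^+$ satisfies \eqref{eq:conf} itself, because each left hand side either drops by at least $\delta$ or becomes zero. The same holds for \eqref{eq:comm}. We call $\delta$ the \emph{slack}.

\medskip\noindent
\textbf{Layered distributions.} Let $U$ be layered and $\cS$ lower. Summing \eqref{eq:layered} over the variables in $\cS$, small groups first, shows that the law of $U_{\cS^c}$ is the product of the kernels in $\cS^c$. So the law of $U_\cS$ given $U_{\cS^c}$ is the product of the kernels in $\cS$. If $\cA$ is lower too and we sum out $\cS\cap\cA$, the remaining kernels involve only variables in $\cA^c$. Hence
\begin{align}\label{eq:commute}
\E[f(U_{\cA^c})\,|\,U_{\cS^c}]=\E[f(U_{\cA^c})\,|\,U_{(\cA\cup\cS)^c}]\qquad\text{for every }f.
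\end{align}

\begin{lemma}\label{lem:subst}
Let $T$ be layered, and for each $i$ let $X_i\in\bX_i$ be a function of $(T_G)_{G\ni i}$. Put $U_G=T_G$ for $|G|\geq2$ and $U_{\{i\}}=X_i$. Then the law $P$ of $U$ is an input distribution, and $F_{P,W}(\cS)\geq\chi_W(X;Q|T_{\cS^c})$ for all $W$ and all lower $\cS$.
\end{lemma}
\begin{proof}
Given the variables $T_G$ with $|G|\geq2$, the $T_{\{i\}}$ are independent, and the law of $T_{\{i\}}$ depends only on $T_{>\{i\}}$. The same is then true of the $X_i$, so $U$ is layered. Since $U_{\cS^c}$ is a function of $T_{\cS^c}$, the inequality follows from \eqref{eq:mono}.
\end{proof}

\noindent
\textbf{Superposition codebooks.} Take a layered law $P$ and finite index sets $\Omega_G$, and let $w$ range over $\prod_G\Omega_G$. Treat the groups in order of nonincreasing size. For each value of $w_{\geq G}$ draw, with fresh randomness, one entry $U_G(w)$ according to $P_G(\cdot|U_{>G}(w))$. The construction gives the following two properties.
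\begin{enumerate}
\item[(S1)] Each $U(w)$ has law $P$, and $(U_G(w))_{G\ni i}$ depends on $w$ only through $(w_G)_{G\ni i}$.
\item[(S2)] The family $\cS(w,w'):=\{G:w_{\geq G}\neq w'_{\geq G}\}$ is lower. The tuples $U(w)$ and $U(w')$ coincide outside this family, and they are independent given that common part.
\end{enumerate}

\subsection{Proof of the converse for conferencing encoders}
The \emph{record} $T$ of a conference is defined as follows. $T_{\{i\}}$ is the message of sender $i$, and for $|G|\geq2$, $T_G$ is the list of all symbols sent over links with group $G$. The record is an injective function of the message tuple, so it is uniform on a set of size $\prod_iM_i$. The codeword of sender $i$ is a function of $(T_G)_{G\ni i}$.

\begin{lemma}\label{lem:record}
(i) For lower $\cS$, the variable $T_{\cS^c}$ takes at most $2^{\beta(\partial\cS)}\prod_{i\notin B(\cS)}M_i$ values. (ii) If the network is nested, then $T$ is layered.
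\end{lemma}
\begin{proof}
(i) Senders outside $B(\cS)$ hear only links with $G_e\notin\cS$. Each such link either belongs to $\partial\cS$ or has its speaker outside $B(\cS)$. By induction over the steps, $T_{\cS^c}$ is determined by the symbols on $\partial\cS$ and the messages outside $B(\cS)$.

(ii) Fix $G$. We claim that, given $T_{>G}$, the variable $T_G$ is independent of the tuple of all $T_H$ with $H$ incomparable with $G$. The chain rule, applied in order of nonincreasing group size, then gives \eqref{eq:layered}.

Let $I$ be the set of those $i\in G$ for which every group containing $i$ is comparable with $G$. Put $J:=G\setminus I$ and $O:=[K]\setminus G$. Call a link \emph{upper} if $G_e\supsetneq G$, \emph{inner} if $G_e\subseteq G$, and \emph{lateral} otherwise.

By (N1), lateral links are spoken from $O$, and links with $G_e=G$ are spoken from $I$. If $i_e\in J$, then $i_e$ lies in some $H$ incomparable with $G$, and nestedness gives $G_e\subseteq G\cap H\subseteq J$. So nobody outside $J$ hears a member of $J$. It follows that:
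\begin{itemize}
\item upper links are spoken from $I\cup O$;
\item members of $I$ hear only upper links and inner links spoken from $I$;
\item members of $O$ hear only upper links and lateral links, which are spoken from $O$.
\end{itemize}
Fix a value $t$ of $T_{>G}$. Given their messages $\mu_I$, we can simulate the senders in $I$ on their own, by letting them hear $t$ on the upper links. Let $A_t$ be the set of $\mu_I$ for which all the symbols that they produce for upper links agree with $t$. Define $A'_t$ in the same way for $O$. By induction over the steps, $T_{>G}=t$ holds if and only if $\mu_I\in A_t$ and $\mu_O\in A'_t$, and in that case both simulations agree with the real conference.

Thus $\mu_I$ and $\mu_O$ are independent given $T_{>G}=t$. On this event $T_G$ is a function of $\mu_I$, and each $T_H$ with $H$ incomparable with $G$ is a function of $\mu_O$. This includes the singletons: if $G=\{i\}$ then $I=\{i\}$, and a singleton incomparable with $G$ lies in $O$. The claim follows.
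\end{proof}

\begin{lemma}\label{lem:fano}
Let $T$ be layered, and let the $n$-letter codeword of each sender $i$ be a function of $(T_G)_{G\ni i}$. Suppose that a POVM recovers $T$ with error probability at most $\varepsilon$ for every $W\in\fW$. Then some input distribution $P$ satisfies, for all lower $\cS$,
\[
H(T|T_{\cS^c})\leq nF_{P,\fW}(\cS)+1+\varepsilon\log|\supp T|.
\]
\end{lemma}
\begin{proof}
Let $J$ be uniform on $[n]$ and independent of $T$. Fano's inequality, the Holevo bound and subadditivity of $S$ give, for each $W\in\fW$,
\begin{align*}
H(T|T_{\cS^c})-1-\varepsilon\log|\supp T|&\leq\chi_{W^{\otimes n}}(X^n;Q^n|T_{\cS^c})\\
&\leq n\,\chi_W(X^{(J)};Q|T_{\cS^c},J).
\end{align*}
Replace $T_{[K]}$ by $(T_{[K]},J)$. The new tuple is layered, and its restriction to $\cS^c$ is a function of $(T_{\cS^c},J)$. Now apply \eqref{eq:mono} and Lemma \ref{lem:subst} with $X=X^{(J)}$. The resulting $P$ depends on neither $W$ nor $\cS$.
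\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Take codes with errors at most $\varepsilon_n\to0$ and apply Lemma \ref{lem:fano} to their records. For $\cS=\cG$ it gives $(1-\varepsilon_n)\log\prod_iM_i\leq n\log d+1$, so the Fano term is $o(n)$. By Lemma \ref{lem:record}(i),
\[
H(T|T_{\cS^c})=H(T)-H(T_{\cS^c})\geq\sum_{i\in B(\cS)}\log M_i-nc(\partial\cS).
\]
So the rates $\frac1n\log M_i$ satisfy \eqref{eq:conf} with a slack that tends to zero. This proves the first assertion.

For the second, draw a superposition codebook from $P$ with all $\Omega_G=[h]$, and write $X(w)$ for its singleton entries. For a fixed codebook, Lemma \ref{lem:subst} with $T=w$ uniform gives a distribution $P'$ with alphabets of the required size.

Fix $\cS$. Let $\pi(u)$ be the law of $X$ given $U_{\cS^c}=u_{\cS^c}$. Let $\pi'(w)$ be the empirical distribution of $X(w')$ over the $w'$ that agree with $w$ outside $\cS$. If $f_W(\pi)$ denotes the Holevo information of $W$ under the input law $\pi$, then
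\[
F_{P,W}(\cS)=\E f_W(\pi(U)),\qquad F_{P',W}(\cS)\geq h^{-L}\sum_wf_W(\pi'(w)).
\]
All but a fraction $L/h$ of the pairs of such $w'$ differ in every coordinate of $\cS$. By (S2) and a second moment computation,
\[
\E\|\pi'(w)-\pi(U(w))\|_1\leq|\bX|\sqrt{L/h}.
\]
Moreover, $U(w)$ and $U(w')$ are independent if $w_{[K]}\neq w'_{[K]}$. So for any set $Z$ of distributions, the fraction of $w$ with $\pi(U(w))\in Z$ differs from $\Pr(\pi(U)\in Z)$ by at most $h^{-1/2}$ in mean.

The functions $f_W$ are bounded by $\log d$, and by Fannes' inequality they share an explicit modulus of continuity. Partition the simplex into finitely many cells on which every $f_W$ varies by at most $\varepsilon/4$. Add up the deviations of the first kind, averaged over $w$, and those of the second kind, over all cells and all $\cS$. Choose a codebook for which this sum is at most its mean. The mean is $O(h^{-1/2})$ with an explicit constant, so an explicit $h$ gives $F_{P',W}\geq F_{P,W}-\varepsilon$ for all $W$.
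\end{proof}

\subsection{Construction of codes for common messages}
We first show that a superposition codebook leaves the receiver with little entropy about its index. An outer code for each group then removes what is left.

\begin{lemma}\label{lem:inner}
Let $r\geq0$ and $P$ satisfy \eqref{eq:comm}. Let $\cC$ be a superposition codebook drawn from $P^{\otimes m}$ with $|\Omega_G|=2^{\nu_G}$, where $\nu_G=\lfloor mr_G\rfloor$. Send the singleton entries $X(w)$, for uniform $w$, over $W^{\otimes m}$ with $W\in\fW$. Then, for every $G$,
\[
I(w_G;Q^m|\cC)\geq\nu_G-\Delta,\qquad\text{where }\Delta:=(d+4L)\sqrt m.
\]
\end{lemma}
\begin{proof}
Put $s=m^{-1/2}$ and $\theta=1+s\in(1,2]$. For a random operator $\sigma$ let $\tn{\sigma}:=(\E\tr|\sigma|^\theta)^{1/\theta}$. The Schatten norms satisfy the Clarkson--McCarthy inequality \cite{mccarthy},
\[
\|A+B\|_\theta^\theta+\|A-B\|_\theta^\theta\leq2\|A\|_\theta^\theta+2\|B\|_\theta^\theta\qquad(1\leq\theta\leq2).
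\]
By induction it gives $\tn{\sum_j\epsilon_j\sigma_j}^\theta\leq\sum_j\tn{\sigma_j}^\theta$ for independent uniform signs $\epsilon_j$ that are independent of the $\sigma_j$.

Suppose that $\sigma_1,\dots,\sigma_N$ are conditionally i.i.d.\ given some random variable, with conditional mean $\bar\sigma$. Let the $\sigma_j'$ be conditionally independent copies. Jensen's inequality and symmetry give
\[
\tn{\textstyle\sum_j(\sigma_j-\bar\sigma)}\leq\tn{\sum_j\epsilon_j(\sigma_j-\sigma_j')}\leq2N^{1/\theta}\tn{\sigma_1},
\]
and therefore
\begin{align}\label{eq:rosenthal}
\tn{\tfrac1N\textstyle\sum_j\sigma_j}\leq\tn{\bar\sigma}+2N^{-s/\theta}\tn{\sigma_1}.
\end{align}

For lower $\cA$, let $\rho_\cA:=\E[W(X)|U_{\cA^c}]$ under $P$, and let $\rho^m_\cA(u)$ be the corresponding conditional state for $P^{\otimes m}$ and $W^{\otimes m}$. Let $\cF$ be the complement of a lower family, with $\cF\cap\cA=\emptyset$. Define $\sigma(\cF,\cA)$ as the average of $\rho^m_\cA(U(w))$ over all $w$ whose coordinates in $\cF$ have prescribed values. Its distribution does not depend on these values. The average output state of the codebook is $\bar\rho=\sigma(\emptyset,\emptyset)$.

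If $\cF\cup\cA\neq\cG$, choose $G$ maximal outside $\cF\cup\cA$. All groups strictly containing $G$ then lie in $\cF$. Let ${\downarrow}G$ be the family of groups contained in $G$, which is disjoint from $\cF$. Split the average according to the value $j$ of $w_G$:
\[
\sigma(\cF,\cA)=2^{-\nu_G}\sum_j\sigma_j.
\]
Each $\sigma_j$ is distributed like $\sigma(\cF\cup\{G\},\cA)$. Condition on the entries of all groups outside ${\downarrow}G$. These entries do not depend on $w_G$, whereas the entries in ${\downarrow}G$ are drawn afresh for each $j$. So the $\sigma_j$ are conditionally i.i.d., and by \eqref{eq:commute} their conditional mean is $\sigma(\cF,\cA\cup{\downarrow}G)$. By \eqref{eq:rosenthal},
\[
\tn{\sigma(\cF,\cA)}\leq\tn{\sigma(\cF,\cA\cup{\downarrow}G)}+2\cdot2^{-\nu_Gs/\theta}\,\tn{\sigma(\cF\cup\{G\},\cA)}.
\]
Every branch of this recursion ends after at most $L$ steps at a pair $(\cS^c,\cS)$, for which $\tn{\sigma(\cS^c,\cS)}^\theta=(\E\tr\rho_\cS^\theta)^m$. Each step costs at most a factor $3$ relative to the larger of its two branches, and $3^\theta\leq9$. Hence
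\begin{align}\label{eq:moment}
\E\tr\bar\rho^{\,\theta}\leq9^L\max_\cS\ 2^{-s\nu(\cS^c)}\big(\E\tr\rho_\cS^\theta\big)^m.
\end{align}

For $\lambda\in(0,1]$ we have $\lambda^s\leq1+s\ln\lambda+\frac12s^2\ln^2\lambda$ and $\lambda\ln^2\lambda\leq1$. Summing over eigenvalues gives $\tr\rho_\cS^\theta\leq1-sS(\rho_\cS)\ln2+s^2d/2$, and thus
\[
-\tfrac1s\log\E\tr\rho_\cS^\theta\geq\E S(\rho_\cS)-sd.
\]
Jensen's inequality gives $\E S(\bar\rho)\geq-\frac1s\log\E\tr\bar\rho^{\,\theta}$. Together with \eqref{eq:moment} and $\log9<4$ we obtain
\begin{align*}
I(w;Q^m|\cC)&=\E S(\bar\rho)-m\,\E S(W(X))\\
&\geq\min_\cS\big[\nu(\cS^c)+mF_{P,W}(\cS)\big]-\Delta\ \geq\ \nu(\cG)-\Delta.
\end{align*}
Since $w$ is classical, $H(w_G|Q^m\cC)\leq H(w|Q^m\cC)\leq\Delta$. This is the claim.
\end{proof}

The outer codes come from the direct part of the coding theorem for compound cq-channels, in the form with a uniform exponential error bound that is proved in \cite[Theorem 1 and Section 5]{bbjn}.

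\begin{theorem}[Bjelakovi\'c, Boche, Jan{\ss}en, N\"otzel]\label{thm:bbjn}
Let $\mathfrak V$ be a set of single-sender cq-channels with a common finite input alphabet and a common finite-dimensional output space. Let $\pi$ be a distribution on the input alphabet and $0<R<\inf_{V\in\mathfrak V}\chi(\pi,V)$. There is $a_0>0$ such that for all large $\ell$ there is a code of blocklength $\ell$ with at least $2^{\ell R}$ messages and average error at most $2^{-a_0\ell}$ for every $V\in\mathfrak V$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:direct-comm}]
Groups with $r_G=0$ have nothing to send. Fix $m$ so large that $\nu_G-\Delta>(1-\eta/2)mr_G$ for all the other groups. Put $\ell=\lfloor n/m\rfloor$ and ignore the remaining channel uses. Regard each $\Omega_G$ as a cyclic group.

\textbf{Outer codes.} Define a cq-channel $V_{G,W}$ with input $z\in\Omega_G$ as follows. It draws a codebook $\cC$ and a uniform shift $y\in\Omega_G$, sets $w_G=z+y$, and draws the other coordinates of $w$ uniformly. Its output consists of $W^{\otimes m}(X(w))$ and a classical register holding $(\cC,y)$. For uniform input its Holevo information is $I(w_G;Q^m|\cC)$.

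By Lemma \ref{lem:inner} and Theorem \ref{thm:bbjn}, for large $n$ the compound channel $\{V_{G,W}\}_{W\in\fW}$ has a code of blocklength $\ell$ with at least $2^{n(1-\eta)r_G}$ messages and error at most $2^{-a_0\ell}$. We may take the same $a_0$ for all $G$.

\textbf{A random code.} Let all parties share independent codebooks $\cC_1,\dots,\cC_\ell$, independent uniform shifts $y_{G,j}$, and, for each $G$, an independent uniformly random injection of $\{0,1\}^{k_G}$ into the message set of the outer code. Through this injection the message of $G$ selects an outer codeword $(z_{G,j})_{j\leq\ell}$. In block $j$ the senders transmit the entry of $\cC_j$ with index $(z_{G,j}+y_{G,j})_G$. By (S1), each sender can compute his part.

The receiver inserts the known values $(\cC_j,y_{G,j})_j$ into the outer POVM of $G$ and inverts the injection. This defines a POVM on the channel output that does not depend on the shifts of the other groups. Those shifts make the other indices uniform and independent, exactly as in $V_{G,W}^{\otimes\ell}$. So for each message tuple and each $W\in\fW$, the error probability $\varepsilon_G$ of this POVM has mean at most $2^{-a_0\ell}$.

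The receiver performs these measurements one after another, using the maps $\rho\mapsto\sqrt\Lambda\rho\sqrt\Lambda$. The gentle measurement lemma, in the form of \cite{ogawa-nagaoka}, states that $\|\rho-\sqrt\Lambda\rho\sqrt\Lambda\|_1\leq2\sqrt{1-\tr\Lambda\rho}$ for a state $\rho$ and $0\leq\Lambda\leq I$. These maps contract the trace norm, so a telescoping sum bounds the total error by $\sum_G2\sqrt{\varepsilon_G}$. Its mean is at most $2L\,2^{-a_0\ell/2}$.

\textbf{Removing the randomness.} The channels lie in the unit ball of a real space of dimension $\kappa=|\bX|d^2$, with norm $\max_x\|W(x)\|_1$. For $\tau=2^{-a_0\ell/(4\kappa)}$, the set $\fW$ therefore contains a $\tau$-net with at most $(3/\tau)^\kappa$ elements. For some value of the shared randomness, the average errors summed over the net are at most $2L\,3^\kappa\,2^{-a_0\ell/4}$. Passing from the net to an arbitrary $W\in\fW$ adds at most $n\tau$. Both terms are exponentially small in $n$.
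\end{proof}

\subsection{Code construction for conferencing encoders}
We describe one forwarding rule that serves for all channels. Let the network be nested, and let numbers $b_i\geq0$ and $\beta_e\geq0$ be given. Think of message $i$ as an interval of length $b_i$. Every group has a \emph{pile}, and initially message $i$ lies on the pile $\{i\}$.

Treat the links in order of nondecreasing $|G_e|$. The link $e$ moves as much material as possible, up to the amount $\beta_e$, onto the pile $G_e$. It takes this material from the piles $H$ with $i_e\in H\subsetneq G_e$. These groups form a chain by (N2), and the link empties the pile of a smaller group before it touches that of a larger one.

Material on a pile is known to all members of its group, so the speaker can carry out each move. Links whose groups have equal size can act in the same round, so $K-1$ rounds suffice. If the data are integers, only whole bits are moved. Let $k_G$ be the final size of the pile $G$, and put
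\[
\omega(\cS):=b(B(\cS))-\beta(\partial\cS).
\]

\begin{lemma}\label{lem:piles}
For every lower $\cS$ we have $k(\cS)\geq\omega(\cS)$, and $k(\cS)=\omega(\cS')$ for some lower $\cS'\subseteq\cS$.
\end{lemma}
\begin{proof}
The piles in a lower family $\cS$ initially hold $b(B(\cS))$. Material moves only to larger groups, so none enters $\cS$ from outside, and it can leave only over links in $\partial\cS$. This gives the inequality.

Let $\cS'$ consist of all groups contained in some $G\in\cS$ with $k_G>0$. Then $k(\cS')=k(\cS)$. Let $e\in\partial\cS'$. Its speaker lies in some such $G$, and $G_e\not\subseteq G$, so $G\subsetneq G_e$ by (N1). All links with group $G$ are treated before $e$, so from then on the pile $G$ can only shrink. As $k_G>0$, this pile is still nonempty just after $e$ has been treated. Hence $e$ has moved exactly $\beta_e$, and it has taken all of this from groups contained in $G$, which belong to $\cS'$. Thus $k(\cS')=\omega(\cS')$.
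\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:direct-conf}]
By approximation we may assume that $R$ satisfies \eqref{eq:conf} for some $P$. Run the rule with $b=R$ and $\beta=c$, and call the final pile sizes $r_G$. By Lemma \ref{lem:piles},
\[
r(\cS)=R(B(\cS'))-c(\partial\cS')\leq F_{P,\fW}(\cS')\leq F_{P,\fW}(\cS),
\]
so $r$ satisfies \eqref{eq:comm}.

The rule cuts the messages into finitely many segments, each of which is always moved as a whole. Replace a segment of length $\lambda$ by $\lfloor n(1-\eta)\lambda\rfloor$ bits. Then link $e$ carries at most $nc_e$ bits, message $i$ has $n(1-\eta)R_i-O(1)$ bits, and the final pile $G$ has at most $n(1-\eta)r_G$ bits. The final piles partition the message bits, so they are independent uniform common messages. Theorem \ref{thm:direct-comm}, with $\eta$ small enough, provides the code. Together with Theorem \ref{thm:converse} this determines the capacity region.
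\end{proof}

\subsection{Replacing a conference by forwarding}
The idea is to draw a superposition codebook whose entries are records of the given conference.

\begin{proof}[Proof of Theorem \ref{thm:oneshot}]
Run the forwarding rule with $b_i=\lfloor\log M_i\rfloor$ and the given budgets, and put $k'_G=(k_G-\gamma)^+$. We first construct a code for common messages with lengths $(k'_G)$.

The record $T$ of $\mathfrak C$ is layered by Lemma \ref{lem:record}. Draw a superposition codebook $T(w)$ from its law, with $\Omega_G=\{0,1\}^{k'_G}$. By (S1), each $T(w)$ is almost surely a genuine record, and sender $i$ can compute the part $(T_G(w))_{G\ni i}$. He feeds this part to his old encoder. The receiver applies the old POVM and obtains a message tuple, hence a record $t$. He outputs some $w$ with $T(w)=t$, if there is one.

Since $T(w)$ has the law of $T$, the mean error for the message $w$ is at most
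\[
1-\ps(\mathfrak C,W)+\sum_{w'\neq w}\Pr\big(T(w')=T(w)\big).
\]
Let $\cS=\cS(w,w')$, and let $\cS'\subseteq\cS$ be as in Lemma \ref{lem:piles}. Using (S2), the uniformity of $T$ and Lemma \ref{lem:record}(i), we get
\begin{align*}
\Pr\big(T(w')=T(w)\big)&=\sum_{t\in\supp T}\frac{\Pr(T=t)^2}{\Pr(T_{\cS^c}=t_{\cS^c})}=\frac{|\supp T_{\cS^c}|}{\prod_iM_i}\\
&\leq\frac{|\supp T_{(\cS')^c}|}{\prod_iM_i}\leq2^{-\omega(\cS')}=2^{-k(\cS)}.
\end{align*}
At most $2^{k'(\cS)}$ tuples $w'$ give the same $\cS$. If some $w'\neq w$ does, then $k'_G>0$ for some $G\in\cS$, and so $k'(\cS)\leq k(\cS)-\gamma$. There are at most $2^L$ lower families, so the sum over $w'$ is at most $2^{L-\gamma}$. Hence some codebook has success probability at least $\ps(\mathfrak C,W)-2^{L-\gamma}$.

Finally, choose $k_G-k'_G$ bits from each final pile, and delete them from the messages and from the forwarding schedule. At most $L\gamma$ bits are lost. The remaining schedule provides common messages of lengths $(k'_G)$, which are sent with the code just constructed.
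\end{proof}

\subsection{Converse for common messages, and the strong converses}
A code with small success probability works well only on a subset of the message tuples, and on that subset the messages are dependent. We restore independence by sampling a small product set inside it.

\begin{lemma}\label{lem:box}
For every $\delta>0$ there is $A=A(\delta,d,L)$ with the following property. For every code for common messages that has blocklength $n$ and success probability at least $p>0$ on $W$, some input distribution $P$ satisfies
\[
k(\cS)\leq n\big(F_{P,W}(\cS)+\delta\big)+A\log\frac2p\qquad\text{for all lower }\cS.
\]
\end{lemma}
\begin{proof}
\textbf{Constants.} Choose an integer $h\geq2$ with $\log(1+dL/h)\leq\delta/2$. For $s\in(0,1]$ let $D_{1+s}(\rho\|\tau)=\frac1s\log\tr\rho^{1+s}\tau^{-s}$. This divergence is additive on tensor products, does not increase under measurements \cite{petz}, and decreases to $D$ as $s\downarrow0$. By Dini's theorem we can fix $s$ such that
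\begin{align}\label{eq:dini}
D_{1+s}(\rho\|\tau)\leq D(\rho\|\tau)+\delta/2
\end{align}
on the compact set of all pairs of states on $\mathbb C^d$ with $\tau\geq\frac{L}{h+dL}I$.

\textbf{A random box.} Call $w$ \emph{good} if it is decoded correctly with probability at least $p/2$. At least a fraction $p/2$ of all $w$ is good. Draw independent uniform $Z_{G,t}\in\{0,1\}^{k_G}$ for $G\in\cG$ and $t\in[h]$. For $\alpha\in[h]^\cG$ put $Z(\alpha):=(Z_{G,\alpha_G})_G$.

If $g\geq0$ and $z_1,\dots,z_h$ are i.i.d.\ and independent of $y$, then Jensen's inequality gives $\E\prod_tg(y,z_t)\geq(\E g(y,z_1))^h$. Applying this once for each group shows that all $h^L$ tuples $Z(\alpha)$ are good with probability at least $(p/2)^{h^L}$. From now on $Z$ is conditioned on this event. Its law is still invariant under permutations of the labels $t$ within each group.

Let $\alpha\in[h]^\cG$ and $J\in[n]$ be uniform and independent of each other and of $Z$. Put $T_{[K]}=(Z,J,\alpha_{[K]})$, and $T_G=\alpha_G$ for the other groups. Let $X=x^{(J)}(Z(\alpha))$ be the $J$-th input letter for the message tuple $Z(\alpha)$. The $T_G$ are independent, and $X_i$ is a function of $(T_G)_{G\ni i}$. By Lemma \ref{lem:subst} and \eqref{eq:mono}, there is one input distribution $P$ with
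\begin{align}\label{eq:boxP}
\chi_W(X;Q|Z,J,\alpha_{\cS^c})\leq F_{P,W}(\cS)\qquad\text{for all lower }\cS.
\end{align}

\textbf{One corner of the box.} Fix $\cS$. Let $Y=(Z_{G,1})_{G\in\cS}$, and let $Y'$ consist of all other entries of $Z$. The variable $Z$ is uniform on at least $(p/2)^{h^L}2^{hk(\cG)}$ values, and $Y'$ takes at most $2^{hk(\cG)-k(\cS)}$ values. Thus
\begin{align}\label{eq:boxH}
H(Y|Y')\geq k(\cS)-h^L\log\frac2p.
\end{align}
Write $\mathbf 1=(1,\dots,1)$ and $\rho_j=W(x^{(j)}(Z(\mathbf 1)))$. Let $\sigma_j$ be the average of $W(x^{(j)}(Z(\alpha')))$ over all $\alpha'$ that equal $1$ outside $\cS$. Let $\sigma'_j$ be the average over those $\alpha'$ that in addition differ from $1$ everywhere in $\cS$. Then $\sigma'_j$ is a function of $Y'$. It omits at most a fraction $L/h$ of the terms, so $\sigma_j\leq\sigma'_j+(L/h)I$. The states
\[
\tau_j:=\frac{\sigma'_j+(L/h)I}{1+dL/h}
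\]
are therefore functions of $Y'$ with $\tau_j\geq2^{-\delta/2}\sigma_j$. By \eqref{eq:dini} and the operator monotonicity of the logarithm,
\begin{align}\label{eq:boxD}
D_{1+s}(\rho_j\|\tau_j)\leq D(\rho_j\|\sigma_j)+\delta.
\end{align}

Put $q=\tr[\Lambda_{Z(\mathbf 1)}\bigotimes_j\tau_j]$. For fixed $Y'$, the values of $q$ for the different values of $Y$ sum to at most one. Hence $H(Y|Y')\leq\E\log(1/q)$. Since $Z(\mathbf 1)$ is good, monotonicity of $D_{1+s}$ under the measurement $\{\Lambda_{Z(\mathbf 1)},I-\Lambda_{Z(\mathbf 1)}\}$ gives
\[
\log\frac1q\leq\sum_{j=1}^nD_{1+s}(\rho_j\|\tau_j)+\frac{1+s}s\log\frac2p.
\]
By the permutation invariance of $Z$, the corner $\mathbf 1$ may be replaced by the uniform corner $\alpha$ in expectations. So \eqref{eq:chi} gives
\[
\frac1n\sum_{j=1}^n\E D(\rho_j\|\sigma_j)=\chi_W(X;Q|Z,J,\alpha_{\cS^c}).
\]
Combining these facts with \eqref{eq:boxP}, \eqref{eq:boxH} and \eqref{eq:boxD} proves the lemma with $A=h^L+(1+s)/s$.
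\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strong}]
(a) The tuple $T=w$ of independent messages is layered, and $H(T|T_{\cS^c})=k(\cS)$. As in the proof of Theorem \ref{thm:converse}, Lemma \ref{lem:fano} shows that the rates satisfy \eqref{eq:comm} with a slack that tends to zero. The reverse inclusion follows from Theorem \ref{thm:direct-comm}.

(b) The region is closed, so $(r-2\delta)^+$ lies outside it for some $\delta>0$. Suppose that a code has success probability $p>0$. By Lemma \ref{lem:box}, $r$ satisfies \eqref{eq:comm} with slack $\delta+\frac An\log\frac2p$. This slack must exceed $2\delta$, so $p\leq2\cdot2^{-n\delta/A}$.

(c) Choose $\delta>0$ such that $(R-2\delta)^+$ lies outside the region, and let a code with success probability $p>0$ be given. Apply the proof of Theorem \ref{thm:oneshot} with $\beta_e=\lceil nc_e\rceil$ and $\gamma=L+\lceil\log(2/p)\rceil$. It gives a code for common messages with success probability at least $p/2$. By Lemma \ref{lem:piles}, its lengths satisfy
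\[
k'(\cS)\geq\omega(\cS)-L\gamma\geq nR(B(\cS))-nc(\partial\cS)-K-|\cE|-L\gamma.
\]
By Lemma \ref{lem:box}, $R$ therefore satisfies \eqref{eq:conf} with slack $\delta+\frac{A'}n\log\frac4p$, where $A'$ depends only on $\delta$, $d$ and the network. Again the slack must exceed $2\delta$, so $p\leq4\cdot2^{-n\delta/A'}$.
\end{proof}

\subsection{Networks that are not nested}
We use the following channel, where $q$ is a prime. A sender $\sP$ inputs a point $(\xi,\zeta)\in\mathbb F_q^2$. Another sender $\sL$ inputs a line, given by its slope $\lambda$ and its intercept $t$. If $\zeta=\lambda\xi+t$, the output is the pair formed by the point and the line. Otherwise it is an erasure symbol. All other senders have alphabets of size one.

\begin{lemma}\label{lem:plane}
If $q$ is large enough and the two inputs are independent, the entropy of the output is at most $\Gamma:=1.9\log q$.
\end{lemma}
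\begin{proof}
Call a point or line \emph{heavy} if its probability is at least $q^{-2/3}$, and \emph{light} otherwise. At most $2q^{5/3}$ incident pairs have a heavy member. Let $f$ and $g$ be the distributions of the point and of the line, restricted to light elements. Each point lies on $q$ lines, and two points share at most one. So the probability of a light incident pair is
\begin{align*}
\sum_yg(y)\sum_{x\in y}f(x)&\leq\Big(\sum_yg(y)^2\Big)^{1/2}\Big(1+q\sum_xf(x)^2\Big)^{1/2}\\
&\leq q^{-1/3}\big(1+q^{1/3}\big)^{1/2}\leq\sqrt2\,q^{-1/6}.
\end{align*}
There are $q^3$ incident pairs in all. Distinguishing erasures, pairs with a heavy member and light pairs, we find that the entropy is at most
\[
\log3+\log(2q^{5/3})+3\sqrt2\,q^{-1/6}\log q.
\]
For large $q$ this is less than $\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:necessary}]
Fix $q$ as in Lemma \ref{lem:plane}. We distinguish two cases. In both, links that are not mentioned get capacity zero, and senders who are not given a message get rate zero.

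\textbf{Case 1:} there are links $e,f$ with $i_e\in G_f$ and with $G_e,G_f$ incomparable. Choose $\sP\in G_f\setminus G_e$ and $\sL\in G_e\setminus G_f$, and put $c_e=c_f=2\log q$. The message of $i_f$ is a point, and that of $i_e$ is a slope. If $i_e=i_f$, this sender owns both. The point is announced over $f$. Then $i_e$ announces over $e$ the line with his slope through that point. Now $\sP$ sends the point and $\sL$ sends the line.

\textbf{Case 2:} there are no such links. Since the network is not nested, there are a link $e$ and incomparable groups $G,H\ni i_e$ with $G_e\not\subseteq G\cap H$. Neither $G$ nor $H$ can be a singleton or $[K]$, so $G=G_f$ and $H=G_g$ for some links $f,g$.

As Case 1 does not occur, $G_e$ is comparable with both $G$ and $H$, and we have $i_f\notin H$ and $i_g\notin G$. The group $G_e$ cannot lie between $G$ and $H$, and it is not contained in both, so it contains both.

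Put $\sP=i_f$, $\sL=i_g$, $c_f=2\log q$ and $c_g=c_e=\log q$. The message of $\sP$ is a point $(\xi,\zeta)$, and that of $\sL$ is a slope $\lambda$. They announce their messages over $f$ and $g$. Then $i_e$ announces $t=\zeta-\lambda\xi$ over $e$, so that $\sL$ can send the line $(\lambda,t)$.

In both cases the output reveals the point and the slope. Repeating the scheme, we achieve with zero error a vector $R^*$ with $R^*([K])=3\log q$.

\textbf{The formula.} Let $\cS$ consist of the groups that do not contain both $\sP$ and $\sL$. This family is lower, with $B(\cS)=[K]$ and $c(\partial\cS)\leq\log q$. It is the union of the lower families $\{G:\sP\notin G\}$ and $\{G:\sL\notin G\}$. By \eqref{eq:commute}, $X_\sP$ and $X_\sL$ are independent given $U_{\cS^c}$. Hence $F_{P,W}(\cS)\leq\Gamma$ for every $P$, and all of $\Rconf(\{W\},c)$ satisfies $R([K])\leq\Gamma+\log q<3\log q$.

\textbf{Forwarding.} Consider forwarding codes with vanishing error. Let $b_i$ be the message lengths and $b$ their sum. Let $z_\sP$, $z_\sL$ and $z$ be the numbers of message bits known after the conference to $\sP$, to $\sL$, and to both. Given the $z$ shared bits, the two codewords are independent. Also, the output is a function of $z_\sP+z_\sL-z$ bits. By Fano's inequality $b$ is at most the output entropy plus $o(n)$, so
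\begin{align}\label{eq:forward}
b\leq z+n\Gamma+o(n),\qquad b\leq z_\sP+z_\sL-z+o(n).
\end{align}

In Case 2, $\sP$ and $\sL$ learn new bits only over $e$, so $z\leq n\log q$. The first inequality gives $R([K])\leq\Gamma+\log q$, which excludes $R^*$.

In Case 1 we have $z_\sL\leq b_\sL+2n\log q$ and $z_\sP\leq b_\sP+2\iota n\log q$, where $\iota=0$ if $\sP=i_f$ and $\iota=1$ otherwise. Adding the two inequalities in \eqref{eq:forward} gives
\[
2R([K])-R_\sP-R_\sL\leq\Gamma+2(1+\iota)\log q.
\]
All coefficients on the left are positive, so this holds for every vector achievable by forwarding and for the closure of these vectors. Now $R^*_\sL=0$ and $R^*_\sP=2(1-\iota)\log q$. For $R^*$ the inequality would thus read $2\log q\leq\Gamma$, which is false.
\end{proof}

\end{document}
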